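\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\dv}{\operatorname{div}}

\title{Fekete points, repulsive formations, \\ and the critical communication range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how short the communication links can be in the Fekete point control of Montenbruck, Zelazo, and Allg\"ower, for fixed undirected graphs with nonnegative weights. On the unit sphere of dimension $k\geq2$, the answer is the root $\rho_k\in(\pi/2,\pi)$ of $\rho(1+k\cos\rho)=\sin\rho$, which is about $103.3^\circ$ for $k=2$. Every equilibrium whose links are all shorter than $\rho_k$ is unstable, whatever the number of agents, the graph, and the weights. Given any larger range, suitable weights make any sufficiently dense configuration locally exponentially stable up to rotations. We also determine the critical range on these spheres for every smooth repulsive force whose magnitude has negative derivative. Finally, on any closed manifold of dimension $k\geq2$, a force $d^{-s-1}$ can stabilize formations with arbitrarily short links if $s>k$, and cannot if $0\leq s<k$.
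\end{abstract}

\section{Introduction}
A group of robots or satellites can be spread over a given shape by letting its members repel each other. Such a control is most useful when each agent only has to sense agents close to it. One would then hope that, as the group grows, a shorter and shorter sensing range will do.

Montenbruck, Zelazo, and Allg\"ower \cite{MZA} proposed a control of this kind. Their agents are attracted to a compact submanifold, on which they ascend a weighted sum of logarithms of geodesic distances. On the circle, links between adjacent agents suffice, and the authors suggest communication within a ball, or with the closest neighbors, as an extension of their method.

In this paper, we determine how far the range can be reduced. On the ordinary sphere, every stable equilibrium has a link of at least $103.3^\circ$. Some agent must therefore sense an agent outside the hemisphere centered at its own position, however many agents lie in between. The bound is sharp, and any range above it suffices for all sufficiently dense configurations, among them the Fekete points of all large groups. A positive lower bound holds on every closed manifold of dimension at least two. It disappears if the logarithm is replaced by a power law whose exponent exceeds the dimension.

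Section \ref{sec:problem} states the problem and reviews related work. We prove the lower bound on spheres in section \ref{sec:lower} and give the matching construction in section \ref{sec:upper}. Both are evaluated for particular force laws in section \ref{sec:examples}. Section \ref{sec:general} treats general submanifolds, section \ref{sec:ext} discusses the scope of the results, and section \ref{sec:conc} concludes.

\section{Fekete Points and the Range Problem}\label{sec:problem}
Let $M\subset\R^m$ be a smooth, compact, connected submanifold without boundary, of dimension $k$ and with geodesic distance $d$. Let $f$ be smooth with $f'>0$ on $(0,\operatorname{diam}M)$, and let $W_{ij}=W_{ji}\geq0$, $i\neq j$, be weights that do not all vanish. For $\mathbf x=(x_1,\dots,x_n)\in M^n$, write $d_{ij}=d(x_i,x_j)$ and
\[
 \phi(\mathbf x)=\sum_{j>i}W_{ij}f(d_{ij}).
\]
With $r$ the nearest point retraction from a tubular neighborhood onto $M^n$, we consider
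\begin{equation}
 \dot{\mathbf x}=r(\mathbf x)-\mathbf x+\operatorname{grad}\phi(r(\mathbf x)).\label{eq:ODE}
\end{equation}
The control of \cite{MZA} is the case $f=f_0:=\ln$. With all weights equal to one, the maximizers of $\phi$ are then the \emph{Fekete points}. For $s>0$ we put $f_s(t)=-t^{-s}/s$, so that $f_s'(t)=t^{-s-1}$ for all $s\geq0$.

A pair with $W_{ij}>0$ is a \emph{link}, and $d_{ij}$ is its length. We work where \eqref{eq:ODE} is smooth, i.e., where linked agents are distinct and outside each other's cut loci. A link that reaches the cut locus is at least as long as the injectivity radius, so this excludes no short links.

Equilibria of \eqref{eq:ODE} are the critical points of $\phi$ in $M^n$. There, the linearization is $\Hess\phi$ on the tangent space and minus the identity on the normal space. We call an equilibrium \emph{linearly unstable} if $\Hess\phi$ has a positive eigenvalue. For each Killing field $Z$ of $M$, the vector $(Z(x_i))_i$ lies in the kernel of $\Hess\phi$; we call such vectors \emph{rigid motions}. The equilibrium is \emph{exponentially stable up to isometries} if $\Hess\phi$ is negative definite on a complement of the rigid motions. Its orbit under the isometries of $M$ is then a locally exponentially stable manifold of equilibria.

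The \emph{critical range} of $(M,f)$ is the infimum of the length of the longest link, taken over all $n$, all weights, and all equilibria that are exponentially stable up to isometries.

\begin{example}\label{ex:circle}
Let $M$ be the unit circle and $f=\ln$. Take distinct points in cyclic order with all gaps below $\pi$, and link consecutive points with $W_{i,i+1}=d_{i,i+1}$. All forces have magnitude one and cancel. The Hessian is $-\sum_i(v_{i+1}-v_i)^2/d_{i,i+1}$, which vanishes only on rotations. Thus the critical range is zero.
\end{example}

From now on, $k\geq2$. Our upper bounds will hold for a whole class of targets, as in the example. A configuration is \emph{$\delta$-dense} if its points are distinct and every point of $M$ is within distance $\delta$ of one of them. We call an interval $I$ \emph{sufficient} if there is $\delta>0$ with the following property: every $\delta$-dense configuration is an equilibrium, exponentially stable up to isometries, for some weights whose links all have lengths in $I$.

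Much is known about global optimizers. On the sphere, the uniform measure is the unique maximizer of $\iint\ln d$ \cite[Theorem 1.1]{BD}. By the classical Fekete--Choquet argument \cite[Chapter 4]{BHSbook}, the Fekete points therefore equidistribute, and for each $\delta$ they are $\delta$-dense once $n$ is large. Borodachov, Hardin, and Saff \cite{BHS} showed that Euclidean Riesz energies with $s>k$ can be truncated to a vanishing range without changing the limit distribution of their minimizers. Hardin, Saff, and Vlasiuk \cite{HSV} obtained equidistribution for all $s>0$ with nearest neighbor interactions. In both works the interaction graph varies with the configuration, a difference to which we return in section \ref{sec:ext}. Fixed graphs that stabilize the Platonic solids under a different repulsive law were designed in \cite{Zhang}. We are not aware of an earlier determination of, or lower bound on, the critical range of \eqref{eq:ODE}.

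Several ingredients of our proofs have precedents. Averaging a second variation over a family of vector fields goes back to Lawson and Simons \cite{LS}, and a related argument gives almost global consensus on spheres \cite{MTG}. The threshold $s=k$ is foreshadowed by the formula of Zwanzig and Mountain \cite{ZM} for the instantaneous shear modulus of a fluid in $\R^3$, whose integrand contains $(t^4f'(t))'$. In section \ref{sec:general} we adapt the compactness method of Bourgain, Brezis, and Mironescu \cite{BBM}, which was applied to nonlocal Korn inequalities in \cite{Men}. What yields an exact constant here is that a family of destabilizing fields (Theorem \ref{thm:lower}) attains equality in a sum of squares inequality (Proposition \ref{prop:simplex}).

\section{Instability of Short Links on the Sphere}\label{sec:lower}
Let the ends $x,y$ of a link move along geodesics with initial velocities $u,v$. We write $\dot d$ and $\ddot d$ for the initial derivatives of their distance, and
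\[
 h=f''(d)\dot d^{\,2}+f'(d)\ddot d .
\]
Thus $\Hess\phi=\sum_{j>i}W_{ij}h_{ij}$. When a vector field $X$ is given, these quantities are evaluated at $u=X(x)$, $v=X(y)$.

Now let $M$ be the unit sphere $S^k\subset\R^{k+1}$ and put $c=x\cdot y=\cos d$. Differentiating both expressions for $c$ gives
\begin{equation}
\begin{aligned}
 \dot c&=u\cdot y+v\cdot x=-\dot d\sin d,\\
 \ddot c&=2u\cdot v-c(|u|^2+|v|^2)=-c\,\dot d^{\,2}-\ddot d\sin d .
\end{aligned}\label{eq:c}
\end{equation}
Consequently,
\begin{equation}
 h\sin d=g(d)\,\dot d^{\,2}-f'(d)\,B,\label{eq:split}
\end{equation}
where
\begin{equation}
 g(t):=f''(t)\sin t+(1+k\cos t)f'(t),\qquad
 B:=\bigl(1+(k+1)c\bigr)\dot d^{\,2}+\ddot c.\label{eq:gB}
\end{equation}

One might try to prove instability from the trace of the Hessian, as in Earnshaw's theorem. For $f=\ln$ on $S^2$, however, $h$ has trace $2(d\cot d-1)/d^2<0$, which gives no information. We use collective motions instead. On $S^2$, they turn two opposite hemispheres in opposite directions about their common axis.

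\begin{theorem}\label{thm:lower}
Let $M=S^k$, $k\geq2$. Every equilibrium of \eqref{eq:ODE} that is not linearly unstable satisfies
\begin{equation}
 \sum_{j>i}W_{ij}\tan(d_{ij}/2)\,g(d_{ij})\leq0.\label{eq:necessary}
\end{equation}
The inequality is strict if the equilibrium is exponentially stable up to isometries.
\end{theorem}
\begin{proof}
We construct a random vector field for which $B$ has mean zero on every link, and then average the Hessian.

As $k+1\geq3$, there are a vector $a\neq0$ and a skew-symmetric matrix $A\neq0$ with $Aa=0$. Replace $(a,A)$ by $(Oa,OAO^\top)$, with $O$ uniformly distributed in $\operatorname{O}(k+1)$, and let
\[
 X(x)=(a\cdot x)\,Ax .
\]
This field is tangent to the sphere. Its components are harmonic polynomials, since $\Delta X=2Aa=0$.

The polynomial $\E\,X(x)\cdot X(y)$ is orthogonally invariant and homogeneous of degree two in each argument. It is thus a combination of $(x\cdot y)^2$ and $|x|^2|y|^2$, and harmonicity fixes the ratio of the coefficients. After scaling $X$, we have on the sphere
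\[
 \E\,u\cdot v=(k+1)c^2-1,\qquad \E|u|^2=k,\qquad \E(u\cdot y)^2=1-c^2,
\]
the last by invariance under the orthogonal maps fixing $x$.

Likewise, $\E(u\cdot y)(v\cdot x)$ has degree three in each argument, so it is a combination of $c$ and $c^3$. It vanishes at $c=1$ and hence equals $\lambda c(1-c^2)$ for some $\lambda$. This gives $\E\dot c^2=2(1-c^2)(1+\lambda c)$. But $\dot c=-(X(x)-X(y))\cdot(x-y)=O(1-c)$, which forces $\lambda=-1$. By \eqref{eq:c},
\[
 \E\dot d^{\,2}=2(1-c),\qquad
 \E\ddot c=2\bigl((k+1)c^2-1-kc\bigr)=-2(1-c)\bigl(1+(k+1)c\bigr).
\]
Hence $\E B=0$, and \eqref{eq:split} yields $\E h=2\tan(d/2)g(d)$. The mean of $\Hess\phi$ on the vector $(X(x_i))_i$ is therefore twice the left-hand side of \eqref{eq:necessary}, which proves the inequality. Since $\E\dot d^{\,2}>0$ on each link, this vector fails to be a rigid motion with positive probability. The second claim follows.
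\end{proof}

\section{Stabilization Above the Critical Range}\label{sec:upper}
We next show that the fields above are the only obstruction. We first do so for a continuum of agents and then pass to finite groups. Throughout, integrals over $M$ and the $L^2$ norm $\|\cdot\|$ refer to the normalized volume.

\begin{proposition}\label{prop:simplex}
Let $-1/k<c<1$, and let $(x,y)$ be uniformly distributed among the pairs in $S^k$ with $x\cdot y=c$. Then $\E B\geq0$ for every square integrable vector field $X$.
\end{proposition}
\begin{proof}
We exhibit $\E B$ as a positive multiple of a mean square. Put
\[
 T=\E\Bigl[u\cdot v+\frac{1+(k+1)c}{1-c^2}(u\cdot y)(v\cdot x)\Bigr].
\]
Since $\E(u\cdot y)^2=\E(v\cdot x)^2=(1-c^2)\|X\|^2/k$, equations \eqref{eq:c} and \eqref{eq:gB} give
\[
 \E B=2(1+c)\|X\|^2/k+2T .
\]

By the assumption on $c$, there are unit vectors $y_0,\dots,y_k\in\R^{k+1}$ with pairwise inner products $c$. Move them by a uniformly distributed orthogonal map, so that each pair is distributed as $(x,y)$. Let $z=\sum_iy_i$ and $\beta=1+kc>0$. Then $z\cdot y_i=\beta$ and $|z|^2=(k+1)\beta$. Given $y_0=x$, the part of $z$ tangent at $x$ is uniformly distributed on a sphere of squared radius $k\beta(1-c)$. Hence
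\[
 \E(u\cdot z)^2=\beta(1-c)\|X\|^2 .
\]
Given $y_0=x$ and $y_1=y$, we have $z=\frac{\beta}{1+c}(x+y)+z'$. Here $z'$ is uniformly distributed on the sphere of squared radius $(k-1)\beta\frac{1-c}{1+c}$ in the $(k-1)$-dimensional space $\{x,y\}^\perp$. The projections $u',v'$ of $u,v$ onto this space satisfy $u'\cdot v'=u\cdot v+c(u\cdot y)(v\cdot x)/(1-c^2)$. Hence
\[
 \E(u\cdot z)(v\cdot z)
 =\E\Bigl[\frac{\beta^2}{(1+c)^2}(u\cdot y)(v\cdot x)+\beta\frac{1-c}{1+c}\,u'\cdot v'\Bigr]
 =\beta\frac{1-c}{1+c}\,T .
\]
Adding $k+1$ diagonal and $k(k+1)$ mixed terms, we obtain
\[
 \E\Bigl(\sum_{i=0}^kX(y_i)\cdot z\Bigr)^2=\frac{k(k+1)\beta(1-c)}{2(1+c)}\,\E B .\qedhere
\]
\end{proof}

The passage to finite groups works on any $M$. Let $\chi$ be a smooth probability density, compactly supported between zero and the injectivity radius. A \emph{random link} is obtained by drawing $x$ uniformly from $M$, a unit vector $e$ uniformly from $T_xM$, and an independent length $t$ with density $\chi$, and by setting $y=\exp_x(te)$. The pair $(x,y)$ has a smooth density $w$ on $M\times M$. This density is symmetric, because the geodesic flow and the reversal $e\mapsto-e$ preserve the Liouville measure. If $V(x,y)$ is the unit vector at $x$ pointing to $y$, then $\dot d=-V(x,y)\cdot u-V(y,x)\cdot v$. We define two bounded quadratic forms on $L^2$ vector fields,
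\[
 \mathcal H(X)=\E\,h,\qquad \mathcal K(X)=\E\,f'(t)\dot d^{\,2}.
\]
A form is called \emph{coercive} if, for some $\kappa>0$, it is at least $\kappa\|X\|^2$ on all fields orthogonal to the Killing fields.

\begin{proposition}\label{prop:finite}
The form $\mathcal K$ is coercive. If $-\mathcal H$ is coercive, then every interval containing the support of $\chi$ is sufficient.
\end{proposition}
\begin{proof}
After proving the first claim, we discretize both forms and correct the resulting weights so that the forces cancel exactly.

Expanding the square shows that $\mathcal K$ is the form of $2\alpha I+\mathcal C$, where $\alpha=\E f'(t)/k>0$ and $\mathcal C$ is an integral operator with smooth kernel. As $\mathcal K\geq0$ and $\mathcal C$ is compact, $\mathcal K$ is bounded below by a positive constant on the unit vectors orthogonal to its null space. Let $X$ be in that null space. Then $X=-\mathcal CX/2\alpha$ is smooth, and $\dot d=0$ wherever $w>0$. Along any unit speed geodesic $\gamma$, the function $X\cdot\gamma'$ thus has every $t$ with $\chi(t)>0$ as a period, and so it is constant. This means that $X$ is a Killing field, proving the first claim.

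Now take a $\delta$-dense configuration. All constants below depend only on $M$, $f$, and $\chi$. Let $\mu_i>0$ be the normalized volume of the Voronoi cell of $x_i$, and equip $\bigoplus_iT_{x_i}M$ with the norm $\|v\|_\mu^2=\sum_i\mu_i|v_i|^2$. Let $\mathcal V$ be the orthogonal complement of the rigid motions. Put $W^0_{ij}=2\mu_i\mu_jw(x_i,x_j)$ and
\[
 H(v)=\sum_{j>i}W^0_{ij}h_{ij}(v),\qquad
 K(u,v)=\sum_{j>i}W^0_{ij}f'(d_{ij})\dot d_{ij}(u)\dot d_{ij}(v).
\]
Extend $v$ to a field $\tilde v$ by parallel transport of $v_i$ along the shortest geodesics from $x_i$ to the points of its cell. Then $\|\tilde v\|=\|v\|_\mu$. The integrands $wh$ and $wf'\dot d^{\,2}$ are quadratic forms that depend smoothly on $(x,y)\in M\times M$, whence
\[
 |H(v)-\mathcal H(\tilde v)|+|K(v,v)-\mathcal K(\tilde v)|=O(\delta)\|v\|_\mu^2 .
\]
The Killing fields form a finite-dimensional space of smooth fields. For $v\in\mathcal V$, the projection of $\tilde v$ onto this space therefore has norm $O(\delta)\|v\|_\mu$. It follows that, for some $\kappa>0$ and all small $\delta$,
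\begin{equation}
 H(v)\leq-\kappa\|v\|_\mu^2,\qquad K(v,v)\geq\kappa\|v\|_\mu^2\qquad(v\in\mathcal V).\label{eq:disc}
\end{equation}

Write $V_{ij}=V(x_i,x_j)$ and $F_{ij}=\mu_jw(x_i,x_j)f'(d_{ij})$. As $e$ is uniformly distributed given $x$ and $t$, comparing sums with integrals gives, uniformly in $i$,
\begin{equation}
 \sum_jF_{ij}V_{ij}=O(\delta),\qquad
 \sum_jF_{ij}V_{ij}V_{ij}^\top=\alpha I+O(\delta)\ \text{ on }T_{x_i}M.\label{eq:riemann}
\end{equation}
The functional
\[
 \ell(v)=\sum_{j>i}W^0_{ij}f'(d_{ij})\dot d_{ij}(v)=-2\sum_i\mu_i\sum_jF_{ij}V_{ij}\cdot v_i
\]
thus has norm $O(\delta)$. By \eqref{eq:disc}, there is $u\in\mathcal V$ with $\|u\|_\mu=O(\delta)$ such that $\ell(v)+K(u,v)=0$ for all $v\in\mathcal V$. Both terms vanish when $v$ is a rigid motion, so this holds for all $v$. Equivalently,
\[
 \sum_jF_{ij}\,(1-V_{ij}\cdot u_i-V_{ji}\cdot u_j)\,V_{ij}=0\qquad\text{for all }i .
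\]
The terms containing the $u_j$ sum to $O(\|u\|_\mu)$ by the Cauchy--Schwarz inequality. Hence \eqref{eq:riemann} yields $\max_i|u_i|=O(\delta)$. We choose
\[
 W_{ij}=W^0_{ij}\bigl(1+\dot d_{ij}(u)\bigr)=W^0_{ij}\bigl(1+O(\delta)\bigr).
\]
For small $\delta$ these weights are nonnegative, and all links have lengths in the support of $\chi$. The differential of $\phi$ is $\ell+K(u,\cdot)=0$. Its Hessian is $H(v)+O(\delta)\|v\|_\mu^2$, which is negative definite on $\mathcal V$ by \eqref{eq:disc}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $M=S^k$, $k\geq2$. If $0<\theta<\arccos(-1/k)$ and $g(\theta)<0$, then every open interval containing $\theta$ is sufficient.
\end{theorem}
\begin{proof}
Choose $\chi$ with support in the given interval and so close to $\theta$ that $g(t)<0$ and $\cos t>-1/k$ there. Conditioning on $t$, equation \eqref{eq:split} and Proposition \ref{prop:simplex} give
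\[
 \mathcal H(X)\leq\E\,\frac{g(t)}{\sin t}\,\dot d^{\,2}\leq-\kappa\,\mathcal K(X)
\]
for some $\kappa>0$. Proposition \ref{prop:finite} now applies.
\end{proof}

\begin{corollary}\label{cor:range}
If $k\geq2$ and $f''<0$ on $(0,\pi)$, then the critical range of $(S^k,f)$ is $\inf\{t\in(0,\pi):g(t)<0\}$. For every larger $\rho$, the interval $(0,\rho)$ is sufficient.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:lower}, exponential stability requires a link on which $g<0$. As $g(\arccos(-1/k))<0$, the infimum is a limit of values $\theta$ to which Theorem \ref{thm:upper} applies.
\end{proof}

\section{Tutorial Examples: Geodesic and Chordal Repulsion}\label{sec:examples}
The function $g$ has the sign of the derivative of
\begin{equation}
 f'(t)\tan(t/2)\sin^kt,\label{eq:profile}
\end{equation}
as the logarithmic derivative of this product is $g/(f'\sin t)$. The critical range in Corollary \ref{cor:range} is thus the length at which \eqref{eq:profile} first begins to decrease. We evaluate it for two families of force laws.

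\begin{example}\label{ex:geodesic}
Let $f=f_s$. Then $g(t)=t^{-s-2}(\Gamma(t)-s-1)\sin t$, where
\[
 \Gamma(t)=t\cot(t/2)+(k-1)\,t\cot t
\]
decreases strictly from $k+1$ to $-\infty$ on $(0,\pi)$. For $s\geq k$, the critical range is zero. For $0\leq s<k$, it is the unique root in $(0,\pi)$ of
\[
 \rho\,(1+k\cos\rho)=(s+1)\sin\rho .
\]
Below this root $g>0$, so that every equilibrium with only shorter links is linearly unstable.

For the control of \cite{MZA}, i.e., $s=0$, we denote the root by $\rho_k$. Since $\Gamma(\pi/2)=\pi/2>1$, we have $\rho_k>\pi/2$ in every dimension, and
\[
 \rho_2\approx1.803\approx103.3^\circ .
\]
For instance, no weights on the edges of an octahedron, cube, icosahedron, or dodecahedron stabilize its vertices, as these edges subtend at most $90^\circ$. The edges of the tetrahedron, at $109.5^\circ$, narrowly exceed the bound. On the other hand, for all large $n$, the Fekete points of $S^2$ can be stabilized using only links between $103.4^\circ$ and $103.5^\circ$.
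\end{example}

\begin{example}
Let $f(t)=f_s(2\sin(t/2))$ with $0\leq s<k$, so that distances are measured along chords. Then \eqref{eq:profile} is proportional to $\sin^{k-s}(t/2)\cos^k(t/2)$, and the critical range is
\[
 \arccos\frac{s}{2k-s}.
\]
For the classical logarithmic energy this is exactly $90^\circ$ in every dimension $k\geq 2$. For Thomson's electrons ($k=2$, $s=1$) it is $\arccos(1/3)\approx70.5^\circ$.
\end{example}

The lower bound also constrains solutions that start far from any equilibrium.

\begin{corollary}
Let $M=S^k$, $k\geq2$, and $f=\ln$, and fix the weights. For almost every initial condition in $M^n$ whose solution exists for all positive times, the limit inferior of the length of the longest link is at least $\rho_k$.
\end{corollary}
\begin{proof}
On $M^n$, \eqref{eq:ODE} is an analytic gradient flow. As $\phi$ does not decrease, link lengths stay bounded away from zero. If the limit inferior is below $\rho_k$, the solution thus has a limit point at which all links have lengths in $(0,\rho_k)$. By {\L}ojasiewicz's theorem \cite{Loj}, an analytic gradient trajectory with a limit point converges to it. The limit is an equilibrium, and it is linearly unstable by Example \ref{ex:geodesic}.

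By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, each linearly unstable equilibrium has a neighborhood such that the solutions remaining in it forever lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. The initial condition therefore lies in the preimage of one of countably many null sets under the flow at an integer time, and these preimages are null sets.
\end{proof}

\section{Short Links on General Submanifolds}\label{sec:general}
In Example \ref{ex:geodesic}, the critical range vanishes once the exponent reaches the dimension. We now show that the threshold $s=k$ does not depend on the shape. Let $M$ be arbitrary, with curvature tensor $R$, and let $f=f_s$.

For a short link from $x$ to $y=\exp_x(te)$, let $\Pi$ denote parallel transport from $y$ to $x$ and put
\[
 \xi=(\Pi v-u)/t,\qquad q_e(\xi)=(s+2)(\xi\cdot e)^2-|\xi|^2,\qquad R_e(u)=R(u,e)e\cdot u .
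\]
Then $\dot d=t\,\xi\cdot e$. The second variation formula reads $\ddot d=\int_0^t(|J'|^2-(J'\cdot e)^2-R_e(J))$, where $J$ is the Jacobi field with end values $u,v$, written in a parallel frame. By the Jacobi equation, $J=u+O(t)(|u|+|\xi|)$ and $J'=\xi+O(t)(|u|+|\xi|)$. Hence, uniformly on $M$,
\begin{equation}
 -t^sh=q_e(\xi)+R_e(u)+O(t)\bigl(|u|^2+|\xi|^2\bigr).\label{eq:short}
\end{equation}

\begin{theorem}\label{thm:genlower}
Let $k\geq2$ and $f=f_s$ with $0\leq s<k$. There is $\rho>0$, depending only on $M$ and $s$, such that every equilibrium of \eqref{eq:ODE} whose links are all shorter than $\rho$ is linearly unstable.
\end{theorem}
\begin{proof}
We average over shear waves. Let $b\in\R^m$ and the skew-symmetric matrix $A$ have independent standard Gaussian entries (above the diagonal, in the case of $A$), and let $\vartheta$ be independent and uniform on $[0,2\pi]$. With $P_x$ the orthogonal projection onto $T_xM$, put
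\[
 X(x)=\lambda^{-1}\sin(\lambda\,b\cdot x+\vartheta)\,P_xAP_xb .
\]
Then
\[
 \nabla_eX=(b\cdot e)\cos(\lambda\,b\cdot x+\vartheta)\,P_xAP_xb+O(|A||b|/\lambda).
\]
The laws of $A$ and $b$ are orthogonally invariant. We may thus compute in an orthonormal basis that begins with $e$ and whose first $k$ vectors span $T_xM$. Up to errors $O(1/\lambda)$,
\begin{align*}
 \E|\nabla_eX|^2&=\tfrac12(k-1)\,\E\,b_1^2(b_1^2+\dots+b_k^2)=\tfrac12(k-1)(k+2),\\
 \E(e\cdot\nabla_eX)^2&=\tfrac12\,\E\,b_1^2(b_2^2+\dots+b_k^2)=\tfrac12(k-1).
\end{align*}
Therefore
\[
 \E\bigl[q_e(\nabla_eX)+R_e(X)\bigr]=\tfrac12(k-1)(s-k)+O(1/\lambda).
\]
Fix $\lambda$ so that this is negative, uniformly in $(x,e)$. We have $\xi=\nabla_eX+O(t\|X\|_{C^2})$, and $\|X\|_{C^2}$ has finite second moment. By \eqref{eq:short}, there is $\rho>0$ such that $\E h>0$ on every link shorter than $\rho$. If all links are that short, $\Hess\phi$ has positive mean on $(X(x_i))_i$, and hence a positive eigenvalue.
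\end{proof}

The factor $k-1$ explains Example \ref{ex:circle}: a curve cannot be sheared.

\begin{theorem}\label{thm:genupper}
Let $k\geq2$ and $f=f_s$ with $s>k$. Then $[\varepsilon,2\varepsilon]$ is sufficient for all small $\varepsilon>0$.
\end{theorem}
\begin{proof}
We verify the hypothesis of Proposition \ref{prop:finite}. To do so, we prove an inequality in flat space, transfer it to $M$ up to a lower order term, and remove that term by compactness.

Fix a smooth probability density $\chi_0$ supported in $[1,2]$. In this proof, $\E$ refers to a random link with $t=\varepsilon\tau$, where $\tau$ has density $\chi_0$. Write $D_\varepsilon X$ for $\xi$, viewed as a function of $(x,e,\tau)$, and put
\[
 \mathcal D_\varepsilon(X)=\E|D_\varepsilon X|^2,\qquad
 \mathcal Q_\varepsilon(X)=\E\,q_e(D_\varepsilon X).
\]
Let $\chi(t)$ be proportional to $t^s\chi_0(t/\varepsilon)$. By \eqref{eq:short}, the corresponding form $-\mathcal H$ is a positive multiple of
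\begin{equation}
 \mathcal F_\varepsilon(X)=\mathcal Q_\varepsilon(X)+\frac1k\int\Ric(X,X)+O(\varepsilon)\bigl(\mathcal D_\varepsilon(X)+\|X\|^2\bigr).\label{eq:F}
\end{equation}

\emph{Flat space.} Define $\mathcal D^0_\varepsilon$ and $\mathcal Q^0_\varepsilon$ in the same way for $Y\in L^2(\R^k;\R^k)$, integrating $x$ against Lebesgue measure. For fixed $t$, let
\[
 L=\int\E\,(Y(x)\cdot e)(Y(x+te)\cdot e)\,dx,\qquad N=\int\E\,Y(x)\cdot Y(x+te)\,dx .
\]
Let $p_0,\dots,p_k$ be the vertices of a regular simplex with edge length $t$ and center $0$, moved by a uniformly distributed orthogonal map. Then $|p_i|^2=kt^2/(2k+2)$, $p_0=z-te/2$, and $p_1=z+te/2$. Given $e$, the midpoint $z$ is uniform on the sphere of squared radius $(k-1)t^2/(4k+4)$ in $e^\perp$. Expanding the square and translating $x$ in each term gives
\begin{align*}
 \int\E\Bigl(\sum_iY(x+p_i)\cdot p_i\Bigr)^2dx
 &=\frac{t^2}4\bigl(2\|Y\|^2+kN-k(k+2)L\bigr)\\
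 &=\frac{kt^4}8\int\E\bigl[(k+2)(\xi\cdot e)^2-|\xi|^2\bigr]dx .
\end{align*}
The last integral is thus nonnegative for each $t$, and so
\begin{equation}
 \mathcal Q^0_\varepsilon\geq\frac{s-k}{k+2}\,\mathcal D^0_\varepsilon.\label{eq:flat}
\end{equation}
Moreover, up to factors bounded independently of $\varepsilon$,
\begin{equation}
 \mathcal D^0_\varepsilon(Y)\asymp
 \varepsilon^{-k-2}\iint_{|x-y|\leq3\varepsilon}|Y(x)-Y(y)|^2\,dx\,dy\asymp
 \int\min(|\omega|^2,\varepsilon^{-2})|\hat Y(\omega)|^2d\omega.\label{eq:fourier}
\end{equation}
Indeed, each of the first two forms has a Fourier multiplier $\varepsilon^{-2}\sigma(\varepsilon\omega)$, where $\sigma$ is continuous, positive away from the origin, comparable to $|\omega|^2$ near the origin, and has a positive limit at infinity.

\emph{Transfer to $M$.} Suppose first that $X$ is supported in a ball of small radius $\eta\geq\varepsilon$, and let $Y$ represent it in normal coordinates. On the links with an end in this ball,
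\[
 t=|y-x|(1+O(\eta)),\qquad e=\frac{y-x}{|y-x|}+O(\eta),\qquad
 t\xi=Y(y)-Y(x)+O(\eta\varepsilon)|Y(y)|,
\]
and the metric is Euclidean up to $O(\eta)$. The density of $(x,y)$, multiplied by $\operatorname{vol}M$, differs from the flat one by $O(\eta\varepsilon^{-k})$. Both vanish unless $\varepsilon/2\leq|x-y|\leq3\varepsilon$. By \eqref{eq:fourier}, the forms $\mathcal Q_\varepsilon(X)$ and $\mathcal D_\varepsilon(X)$, multiplied by $\operatorname{vol}M$, differ from $\mathcal Q^0_\varepsilon(Y)$ and $\mathcal D^0_\varepsilon(Y)$ by $O(\eta)(\mathcal D^0_\varepsilon(Y)+\|Y\|^2)$. We fix $\eta$ small. Then $\mathcal D^0_\varepsilon(Y)\leq C(\mathcal D_\varepsilon(X)+\|X\|^2)$, and \eqref{eq:flat} gives
\begin{equation}
 \mathcal Q_\varepsilon(X)\geq\kappa\,\mathcal D_\varepsilon(X)-C\|X\|^2,\label{eq:garding}
\end{equation}
with $\kappa,C>0$ independent of $\varepsilon$.

For general $X$, take finitely many smooth functions $\psi_l$, supported in such balls, with $\sum_l\psi_l^2=1$. We have $D_\varepsilon(\psi_lX)=\psi_l(x)D_\varepsilon X+O(|X(y)|)$. Hence $\sum_l\mathcal Q_\varepsilon(\psi_lX)$ differs from $\mathcal Q_\varepsilon(X)$ by $O(\mathcal D_\varepsilon(X)^{1/2}\|X\|+\|X\|^2)$, and the same holds for $\mathcal D_\varepsilon$. By Young's inequality, \eqref{eq:garding} holds for all $X$, with other constants.

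\emph{Compactness.} Suppose that $\mathcal F_\varepsilon$ fails to be coercive along a sequence $\varepsilon\to0$. Then there are fields $X_\varepsilon$ of unit norm, orthogonal to the Killing fields, with $\mathcal F_\varepsilon(X_\varepsilon)\leq\varepsilon$. By \eqref{eq:F} and \eqref{eq:garding}, $\mathcal D_\varepsilon(X_\varepsilon)$ is bounded. The representatives $Y$ of $\psi_lX_\varepsilon$ have supports in a fixed ball and, by \eqref{eq:fourier}, satisfy $\int_{|\omega|>\Lambda}|\hat Y|^2\leq C\max(\Lambda^{-2},\varepsilon^2)$ for all $\Lambda>0$. By the Kolmogorov--Riesz theorem, a subsequence $X_\varepsilon$ converges in $L^2$. Its limit $X$ has unit norm and is orthogonal to the Killing fields. We may also assume that $D_\varepsilon X_\varepsilon$ converges weakly in $L^2$ to some $G$.

Let $\Psi(x,e,\tau)\in T_xM$ be smooth, and let $\Psi'$ be its covariant derivative along the geodesic flow. As that flow preserves the Liouville measure, we can move the difference quotient in $\E\,D_\varepsilon X_\varepsilon\cdot\Psi$ onto $\Psi$. In the limit, $\E\,G\cdot\Psi=-\E\,X\cdot\Psi'$. Choosing $\Psi=U(x)e$, with $U$ a smooth field of endomorphisms, gives $|\int X\cdot\dv U|\leq C\|U\|$. Thus $X\in H^1$, and general $\Psi$ then yield $G=\nabla_eX$.

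For this fixed $X$, the quotient $D_\varepsilon X$ is an average of $\nabla_eX$ along the geodesic flow and converges strongly to $\nabla_eX$. So $D_\varepsilon(X_\varepsilon-X)$ converges weakly to zero, and
\[
 \mathcal Q_\varepsilon(X_\varepsilon)=\mathcal Q_\varepsilon(X_\varepsilon-X)+\E\,q_e(\nabla_eX)+o(1)\geq\E\,q_e(\nabla_eX)+o(1)
\]
by \eqref{eq:garding}. With \eqref{eq:F}, this yields
\begin{equation}
 \E\,q_e(\nabla_eX)+\frac1k\int\Ric(X,X)\leq0.\label{eq:limit}
\end{equation}
Let $S$ be the symmetric part of $\nabla X$. The mean of $(e\cdot\nabla_eX)^2$ over $e$ is $(2|S|^2+(\dv X)^2)/(k(k+2))$, and that of $|\nabla_eX|^2$ is $|\nabla X|^2/k$. The Bochner--Yano identity, which extends to $H^1$ by density, reads
\[
 \int\bigl(|\nabla X|^2-\Ric(X,X)\bigr)=\int\bigl(2|S|^2-(\dv X)^2\bigr).
\]
The curvature therefore cancels from \eqref{eq:limit}, which becomes
\[
 \int\bigl(2(s-k)|S|^2+(s+k+4)(\dv X)^2\bigr)\leq0 .
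\]
Since $s>k$, we get $S=0$, so that $X$ is a Killing field. This is impossible, as $X$ is nonzero and orthogonal to all Killing fields.
\end{proof}

\section{Scope and Further Extensions}\label{sec:ext}
We briefly indicate what the results imply for related designs and what they leave open.

\emph{State-dependent graphs:} Suppose that undirected links are assigned by a sensing radius or by a symmetrized nearest neighbor rule. Near a configuration at which the rule has no ties, the graph is constant, and Theorems \ref{thm:lower} and \ref{thm:genlower} apply. Under the logarithmic law, a stable formation with short links can thus only occur where the graph switches. This is consistent with \cite{HSV}, whose energy is not differentiable at ties.

\emph{Redesigning the force:} By Theorem \ref{thm:genupper}, replacing the force $1/d$ by $1/d^{s+1}$ with $s>k$ removes the obstruction on every $M$. On spheres the borderline exponent $s=k$ does so as well, by Example \ref{ex:geodesic}. We have not decided the case $s=k$ on other manifolds.

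\emph{Cost of the construction:} The weights of Proposition \ref{prop:finite} are computed from the target by solving one linear system. We have not tried to keep the number of links small or to quantify $\delta$, and the stability obtained is local.

\section{Conclusion}\label{sec:conc}
We determined the shortest communication range at which the Fekete point control, with a fixed weighted graph, can hold a formation on a sphere of dimension at least two. Below $\rho_k$, a twisting motion destabilizes every equilibrium. Above $\rho_k$, every sufficiently dense configuration can be locally stabilized up to rotations. On all other closed manifolds of dimension at least two, the logarithmic law likewise needs a range that does not shrink as the group grows, whereas power laws with exponent above the dimension do not.

\begin{thebibliography}{13}
\bibitem{MZA} J.~M. Montenbruck, D.~Zelazo, and F.~Allg\"ower, ``Fekete points, formation control, and the balancing problem,'' arXiv:1606.08203, 2016.
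\bibitem{BD} D.~Bilyk and F.~Dai, ``Geodesic distance Riesz energy on the sphere,'' arXiv:1612.08442, 2016.
\bibitem{BHSbook} S.~V. Borodachov, D.~P. Hardin, and E.~B. Saff, \emph{Discrete Energy on Rectifiable Sets}. Springer, 2019.
\bibitem{BHS} S.~V. Borodachov, D.~P. Hardin, and E.~B. Saff, ``Low complexity methods for discretizing manifolds via Riesz energy minimization,'' arXiv:1305.6337, 2013.
\bibitem{HSV} D.~P. Hardin, E.~B. Saff, and O.~Vlasiuk, ``Asymptotics of $k$-nearest neighbor Riesz energies,'' arXiv:2201.00474, 2022.
\bibitem{Zhang} S.~Zhang, F.~He, Y.~Hong, and X.~Hu, ``An intrinsic approach to formation control of regular polyhedra for reduced attitudes,'' arXiv:1805.07823, 2018.
\bibitem{LS} H.~B. Lawson and J.~Simons, ``On stable currents and their application to global problems in real and complex geometry,'' \emph{Ann. of Math.}, vol.~98, pp. 427--450, 1973.
\bibitem{MTG} J.~Markdahl, J.~Thunberg, and J.~Gon\c{c}alves, ``Almost global consensus on the $n$-sphere,'' arXiv:1609.04885, 2016.
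\bibitem{ZM} R.~Zwanzig and R.~D. Mountain, ``High-frequency elastic moduli of simple fluids,'' \emph{J. Chem. Phys.}, vol.~43, pp. 4464--4471, 1965.
\bibitem{BBM} J.~Bourgain, H.~Brezis, and P.~Mironescu, ``Another look at Sobolev spaces,'' in \emph{Optimal Control and Partial Differential Equations}. IOS Press, 2001, pp. 439--455.
\bibitem{Men} T.~Mengesha, ``Nonlocal Korn-type characterization of Sobolev vector fields,'' \emph{Commun. Contemp. Math.}, vol.~14, 2012.
\bibitem{Loj} S.~{\L}ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' in \emph{Seminari di Geometria 1982--1983}. Universit\`a di Bologna, 1984, pp. 115--117.
\bibitem{Shub} M.~Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\end{thebibliography}

\end{document}
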